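# The Rank Needed for Personalized Federated Learning on Dirichlet Splits with Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank personalized federated learning restricts the matrix of client models to rank $r$, in the expectation that a few latent factors in the data lead to a few directions in parameter space. We determine how far this holds when each client mixes $k$ data sources with Dirichlet$(\alpha)$ weights, $4/k\le\alpha\le1$. We consider smooth, strongly convex risks with bounded gradient dissimilarity and a fixed condition number $\kappa\ge2$. With enough clients and parameters, improving on the worst-case excess risk of a single global model by a factor $g$ takes worst-case rank $(2k/g)^{\Theta(g)}$, for every $g$ between an absolute constant and $\alpha k$. We also determine the exponent, up to constant factors, for larger gains. The upper bound does not depend on the dimension or the number of clients, and its exponent grows only logarithmically with $\kappa$. Thus every fixed gain is available at rank polynomial in $k$, whereas clustering can require $e^{\Omega(\alpha k)}$ models. In the worst case, polynomial rank gives no more than a fixed gain. We also bound the rank saved by factorizing several layers of a linear network of unrestricted width.

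## 1 Introduction

Personalized Federated Learning (pFL) trains one model per client and relies on some relation among these models to make collaboration useful. Dadras, Stich & Yurtsever (2025) argue that closeness in a norm is the wrong relation, because similar data can have distant optimal models. They require instead that the models share a subspace:

$$\min_{\mathbf\Theta=[\theta_1,\dots,\theta_n]\in\mathbb R^{d\times n}}\ \frac1n\sum_{i=1}^n f_i(\theta_i)\quad\text{s.t.}\quad \operatorname{rank}(\mathbf\Theta)\le r. \tag{1}$$

They motivate this by the tendency of latent variable models to produce low-rank matrices, and they leave $r$ as a tuning parameter. However, this too is an assumption about how structure passes from data to optimal models. If $r$ is too small, no amount of data or communication can repair the resulting error. We ask how large $r$ must be.

Suppose there are $k$ data sources with population risks $F_1,\dots,F_k:\mathbb R^d\to\mathbb R$. A client with mixing weights $w$ in the probability simplex has risk and excess risk

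$$f_w(\theta):=\sum_{j=1}^k w_jF_j(\theta),\qquad \mathcal E_w(\theta):=f_w(\theta)-\min f_w .$$

We denote the minimizer by $\theta^\star(w)$.

**Example 1** (Dirichlet splits). *The sources are the classes of a dataset, and each client draws its class proportions from $\mathrm{Dir}(\alpha,\dots,\alpha)$. This is the standard model of heterogeneity in federated benchmarks (Hsu et al., 2019). Dadras et al. use Dirichlet splits with $\alpha\in\{0.1,0.5,1\}$.*

**Example 2** (Mean estimation). *If $F_j(\theta)=\frac12\|\theta-e_j/\sqrt2\|^2$, then $\theta^\star(w)=w/\sqrt2$. Rank $k$ is exact, although there is a continuum of different clients.*

**Example 3** (A nonlinear link). *In a generalized linear model with one-hot inputs, each coordinate of $\theta^\star(w)$ is a nonlinear function of a linear form in $w$. The mean responses have rank at most $k$, but the parameters need not.*

In every case there are only $k$ latent factors. The question is how many *linear* dimensions are needed to follow them. Our results concern smooth, strongly convex risks with bounded gradient dissimilarity. Unless stated otherwise, the weights are Dirichlet with $4/k\le\alpha\le1$. Our contributions are as follows.

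- We construct a shared subspace in Section 3. For $g\le\alpha k$, it improves on the worst-case excess risk of a global model by a factor $g$ with dimension $(2k/g)^{O(g\log 2\kappa)}$, where $\kappa$ is the condition number.
- We give a lower bound in Section 4. For fixed $\kappa\ge2$, sufficiently large gains, and enough clients and parameters, it matches the upper bound up to constants in the exponent. This includes gains beyond $\alpha k$.
- We compare schemes in Section 5. Subspaces can be exponentially more economical than clusters on Dirichlet splits, but the two have the same worst-case exponent for arbitrary weights. In linear networks of unrestricted width, factorizing $B\le g$ layers divides the exponent by $B$, up to constants, when also $g\le\min\{\alpha k,\sqrt k\}$.

## 2 Related Work

Most theory for shared subspaces assumes that the optimal models have low rank and then studies estimation. Examples are (Collins et al., 2021; Tripuraneni et al., 2021) for linear regression, (Even & Massoulié, 2025) for convex objectives, and the sharp rates of (Cai et al., 2026), who leave approximately shared representations to future work. Dadras et al. (2025) study convergence to stationary points of a factorized form of (1). These analyses do not bound the error of the rank constraint itself.

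Other works start from latent factors. Udell & Townsend (2019) obtain entrywise low-rank approximations for piecewise analytic latent variable models. Optimal models of smooth convex risks need not be analytic in $w$, and entrywise error does not control excess risk uniformly in $d$. Marfoq et al. (2021) show that, with a common input distribution and well-specified components, optimal *predictions* are averages of $k$ component predictions. Salehi et al. (2026) approximate client optima by barycenters of source optima, with an error controlled by the dispersion of curvatures. Guo et al. (2026) study serving many clients with a few shared models. To our knowledge, matching upper and lower bounds on the rank were not known for the class considered here.

The set $\{\theta^\star(w)\}$ is the Pareto set of $F_1,\dots,F_k$. Approximating it by a subspace is also the premise of weight interpolation in multi-objective learning (Dimitriadis et al., 2023; Ramé et al., 2023). The closest mathematical work concerns Kolmogorov widths of parametric elliptic problems (Cohen & DeVore, 2015; Bachmayr & Cohen, 2017), which relies on analytic dependence on the parameters. Adcock et al. (2024) prove sub-algebraic approximation rates for Lipschitz operators under Gaussian measures, a phenomenon related to our lower bound.

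Our proofs borrow several ideas. The passage from noise stability to low degree follows (Klivans et al., 2004; Blais et al., 2010), with a refinement of the decomposition of Efron & Stein (1981). The swap argument comes from algorithmic stability (Bousquet & Elisseeff, 2002). The lower bound uses random Fourier features (Rahimi & Recht, 2007), typical subspaces (Schumacher, 1995), and a density comparison in the style of Diaconis & Freedman (1987).

## 3 Construction

Let $A:=\alpha k$ and $\tau:=\sqrt{A/g}$, where $g$ is the desired gain. Write the Dirichlet weights as $w=\gamma/S$, where $\gamma_1,\dots,\gamma_k$ are independent with law $\nu:=\mathrm{Gamma}(\alpha,1)$ and $S:=\sum_j\gamma_j$. Put $\theta(\gamma):=\theta^\star(\gamma/S)$.

We describe each $\gamma_j$ by binary digits, using nested partitions $\mathcal P_0,\mathcal P_1,\dots$ of $[0,\infty)$. If $\tau\ge1$, then $\mathcal P_0$ has a single cell. If $\tau<1$, its cells are $[m\tau,(m+1)\tau)$ for $m=0,1,\dots$. To obtain $\mathcal P_{l+1}$ from $\mathcal P_l$, we halve each bounded cell and split the cell $[l,\infty)$, if present, into $[l,l+1)$ and $[l+1,\infty)$.

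Let $\mathcal H_0\subset L^2(\nu)$ consist of the $\mathcal P_0$-measurable functions. For $l\ge1$, let $\mathcal H_l$ consist of the $\mathcal P_l$-measurable functions with zero mean given $\mathcal P_{l-1}$. Taking tensor products gives an orthogonal expansion

$$\theta(\gamma)=\sum_{J\in\mathbb N_0^k}\theta_J(\gamma),\qquad \theta_J\in\mathcal H_{J_1}\otimes\dots\otimes\mathcal H_{J_k}\otimes\mathbb R^d .$$

We call $|J|:=\sum_jJ_j$ the degree.

> **Algorithm 1** Smoothing and truncation, with parameters $t,D>0$
>
> 1. **Perturb.** Independently for each $j$, draw $N_j\in\mathbb N_0$ with $\Pr(N_j\ge l)=e^{-tl}$. Draw $\gamma_j'$ from $\nu$ conditioned on the cell of $\mathcal P_{N_j}$ that contains $\gamma_j$.
> 2. **Smooth.** Set $\bar\theta(\gamma):=\mathbb E[\theta(\gamma')\mid\gamma]=\sum_Je^{-t|J|}\theta_J(\gamma)$.
> 3. **Truncate.** Set $\tilde\theta(\gamma):=\sum_{|J|\le D}e^{-t|J|}\theta_J(\gamma)$.
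> 4. **Output** the span of the values of $\tilde\theta$. If $\tau<1$, use only the likely cells of $\mathcal P_0^k$ specified in Appendix A.2, and add the global model.

The identity in step 2 holds because conditioning on $\mathcal P_N$ fixes $\mathcal H_l$ when $N\ge l$ and annihilates it otherwise.

Smoothing replaces a client's optimum by an average of the optima of nearby clients. By convexity, its cost does not depend on the smoothness constant. That constant enters only through truncation, whose error is now exponentially small in $tD$. This explains the logarithmic dependence on $\kappa$. The construction uses the population risks and serves as an existence proof.

## 4 Approximation Guarantees

We first list our assumptions. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Assumption 1** (Curvature). *Each $F_j$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa:=L/\mu$.*

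**Assumption 2** (Bounded dissimilarity). *$\|\nabla F_j(\theta)-\nabla F_{j'}(\theta)\|\le\zeta$ for all $j,j'$ and $\theta$.*

**Assumption 3** (Dirichlet split). *The clients' weights $w^{1},\dots,w^{n}$ are independent with law $\mathrm{Dir}(\alpha,\dots,\alpha)$, where $\alpha\le1$ and $A=\alpha k\ge4$.*

The natural unit of error is $\varepsilon_0:=\zeta^2/(\mu A)$. The global model $\theta_0:=\theta^\star(\mathbf 1/k)$, which is the population target of FedAvg, has expected excess risk at most $\varepsilon_0/2$. In Example 2, no fixed model does better than $\varepsilon_0/7$. Both facts are proved in Appendix A.1.

The error of the rank constraint is

$$\Delta_r:=\mathbb E\ \min_{\operatorname{rank}(\mathbf\Theta)\le r}\ \frac1n\sum_{i=1}^n\mathcal E_{w^i}(\theta_i).$$

Every method that outputs a matrix of rank at most $r$ has expected average excess risk at least $\Delta_r$. For $g>0$, let $r^\star(g)$ be the smallest positive integer $r$ such that $\Delta_r\le\varepsilon_0/g$ for all sources satisfying Assumptions 1 and 2.

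**Theorem 1.** *Suppose Assumptions 1–3 hold, and define*

$$s:=\min\Big\{k,\ A\log\Big(1+\frac gA\Big)\Big\},\qquad H:=s\,\log\Big(\frac kg+\frac{kg}{A^2}\Big).$$

*(a) For every $g>0$, there is a subspace $\mathcal V$, independent of the clients, with $\dim\mathcal V\le e^{CH\log2\kappa}$ and $\mathbb E\min_{\theta\in\mathcal V}\mathcal E_w(\theta)\le\varepsilon_0/g$. Hence*

$$r^\star(g)\le\min\{n,\ d,\ e^{CH\log 2\kappa}\}.$$

*(b) If $\kappa\ge2$ and $s\ge C$, then for all $n$ and $d$,*

$$r^\star(g)\ge c\,\min\{n,\ d,\ e^{cH}\}.$$

For $g\le A$, we have $g\log2\le s\le g$ and $\sqrt{2k/g}\le k/g+kg/A^2\le2k/g$. This gives the following form.

**Corollary 2.** *If $\kappa\ge2$ and $C\le g\le A$, then*

$$c\,\min\{n,\ d,\ (2k/g)^{cg}\}\ \le\ r^\star(g)\ \le\ (2k/g)^{Cg\log2\kappa}.$$

In particular, fix $\kappa$, take $n$ and $d$ large, and suppose also that $g\le\sqrt k$. Then $r^\star(g)=k^{\Theta(g)}$, so the guaranteed gain of rank $r$ is of order $\log r/\log k$. If instead $\min\{n,d\}\le(2k/g)^{cg}$, a constant fraction of full rank can be necessary.

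**Remark 3.** The hard instance in Theorem 1(b) is a generalized linear model with isotropic inputs shared by all sources. With $\mu=\zeta=1$, the bound also holds for $\ell_2$-regularized logistic regression with offsets and large feature norms, where the sources differ only in their label probabilities. See Appendix A.3.

## 5 Comparisons with Other Schemes

**Clustering.** Theorem 1 gives every fixed gain at polynomial rank. A finite list of models can be much less economical.

**Proposition 4.** *Under Assumption 3, in Example 2, every fixed set $\mathcal K$ of at most $ce^{cA}$ models satisfies $\mathbb E\min_{\theta\in\mathcal K}\mathcal E_w(\theta)\ge c\,\varepsilon_0$.*

**Arbitrary weights.** The advantage over clustering depends on how the weights are drawn. Without Assumption 3, the exponent $g$ becomes $m\asymp gA$, and clusters already attain it.

**Proposition 5.** *Suppose Assumptions 1 and 2 hold, and let $1\le m\le k/8$ be an integer.*

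*(a) There is a set of at most $(e(1+k/m))^m$ models that contains, for every $w$, a model with $\mathcal E_w\le\zeta^2/(\mu m)$.*

*(b) If $\kappa\ge2$, there are $n\ge(k/4m)^{m/2}$ clients and admissible sources in dimension $k+n$ for which every matrix of rank at most $n/2$ has average excess risk at least $\zeta^2/(256\mu m)$.*

**Factorizing several layers.** FedPer and FedRep (Arivazhagan et al., 2019; Collins et al., 2021) personalize a head on a shared representation. In our hard instance, the inputs are scaled coordinate vectors. Hence any predictors $x\mapsto\langle v_i,\phi(x)\rangle$ with $\phi(x)\in\mathbb R^r$ agree on the data with the linear predictors of a matrix of rank at most $r$. Theorem 1(b) therefore applies to linear heads, however deep $\phi$ is.

Dadras et al. (2025) instead factorize the whole network, and they ask whether factorizing only part of it keeps the benefits. We can quantify this for linear networks. Consider end-to-end models $\theta_i=W_B(v_i)\cdots W_1(v_i)$, where $v_i\in\mathbb R^r$, each $W_b$ is a shared linear map from $\mathbb R^r$ to matrices, and the widths are unrestricted. Unfactorized linear layers can be absorbed into these maps. Let $r_B^\star(g)$ be the analogue of $r^\star(g)$ for such models.

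**Proposition 6.** *Suppose Assumptions 1–3 hold and $g\le A$. With $D_0:=\lceil Cg\log2\kappa\rceil$,*

$$r^\star(g)^{1/B}\le r_B^\star(g)\le(kD_0+1)^{\lceil D_0/B\rceil}.$$

*In particular, for fixed $\kappa\ge2$, large $n$ and $d$, $C\le g\le\min\{A,\sqrt k\}$ and $B\le g$, we have $r_B^\star(g)=k^{\Theta(g/B)}$.*

## 6 Conclusions

We determined the worst-case rank needed for personalization on Dirichlet splits under Assumptions 1–3, up to constants in the exponent, for fixed $\kappa\ge2$ and sufficiently large gains. A few latent factors do yield a useful subspace, but the rank can grow exponentially with the gain.

Several limitations remain. We do not know whether the factor $\log2\kappa$ is necessary. The lower bound is a worst-case statement, and particular problems can need far less rank. We study approximation error only, without the cost of learning the subspace. Finally, Proposition 6 uses very wide linear networks. The tradeoff at moderate width, and for fully factorized nonlinear networks, is open.

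## References

B. Adcock, M. Griebel, G. Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440, 2024.

M. G. Arivazhagan, V. Aggarwal, A. K. Singh, S. Choudhary. Federated learning with personalization layers. arXiv:1912.00818, 2019.

M. Bachmayr, A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Mathematics of Computation*, 2017.

E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.

O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

A. Cohen, R. DeVore. Approximation of high-dimensional parametric PDEs. *Acta Numerica*, 2015.

L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. *ICML*, 2021.

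A. Dadras, S. U. Stich, A. Yurtsever. Personalized federated learning via low-rank matrix optimization. *TMLR*, 2025.

P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. *Annales de l'IHP Probabilités et Statistiques*, 1987.

N. Dimitriadis, P. Frossard, F. Fleuret. Pareto manifold learning. *ICML*, 2023.

B. Efron, C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

M. Even, L. Massoulié. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.

P. Guo et al. Few-for-many personalized federated learning. arXiv:2603.11992, 2026.

T.-M. H. Hsu, H. Qi, M. Brown. Measuring the effects of non-identical data distribution for federated visual classification. arXiv:1909.06335, 2019.

A. Klivans, R. O'Donnell, R. Servedio. Learning intersections and thresholds of halfspaces. *JCSS*, 2004.

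O. Marfoq, G. Neglia, A. Bellet, L. Kameni, R. Vidal. Federated multi-task learning under a mixture of distributions. *NeurIPS*, 2021.

A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

A. Ramé et al. Rewarded soups. *NeurIPS*, 2023.

H. A. Salehi, M. Mahdavi, A. A. Mahyari, M. H. Amini. From task mixtures to specialized experts. arXiv:2610.00580, 2026.

B. Schumacher. Quantum coding. *Physical Review A*, 1995.

A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

N. Tripuraneni, C. Jin, M. I. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.

M. Udell, A. Townsend. Why are big data matrices approximately low rank? *SIAM Journal on Mathematics of Data Science*, 2019.

## A Theoretical Results

### A.1 Compact Notation

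Replacing $F_j(\theta)$ by $(\mu/\zeta^2)F_j(\zeta\theta/\mu)$, we assume $\mu=\zeta=1$ and $L=\kappa$. The target accuracy is $\varepsilon:=1/(gA)=\tau^2/A^2$. Define

$$p(h):=\min\{1,\ \alpha\log(1+h^{-2})\},\qquad p:=p(\tau),\qquad \Lambda:=\log\frac{\tau^2+\tau^{-2}}{\alpha}\ge\log2 .$$

Then $s=kp$ and $H=s\Lambda$. Since $\alpha\min\{1,\tau^{-2}\}\log2\le p\le\alpha\tau^{-2}$,

$$\log(1+1/p)\le C\Lambda,\qquad \Lambda\le\log(2/p)+4\max\{0,\log(1/\tau)\}. \tag{2}$$

For nonzero $\gamma\ge0$, let $f_\gamma:=\sum_j\gamma_jF_j$ and $S_{-j}:=S-\gamma_j$. At $\theta(\gamma)$, a convex combination of the source gradients vanishes. Assumption 2 therefore gives, for all $j$ and all weights $w$,

$$\|\nabla F_j(\theta(\gamma))\|\le1,\qquad \mathcal E_w(\theta(\gamma))\le\tfrac12\|\nabla f_w(\theta(\gamma))\|^2\le\tfrac12 . \tag{3}$$

In particular, $\theta(\cdot)$ is bounded.

If $\gamma$ and $\gamma'$ differ only in entry $j$, then $\nabla f_{\gamma'}(\theta(\gamma))=(\gamma_j'-\gamma_j)\nabla F_j(\theta(\gamma))$. The function $f_{\gamma'}$ is $S_{-j}$-strongly convex. Together with (3) and the convexity of $F_j$, this yields

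$$|F_j(\theta(\gamma))-F_j(\theta(\gamma'))|\le\|\theta(\gamma)-\theta(\gamma')\|\le\frac{|\gamma_j-\gamma_j'|}{S_{-j}} . \tag{4}$$

For $\gamma\sim\nu^k$, the sum $S\sim\mathrm{Gamma}(A,1)$ is independent of $w=\gamma/S$, and $S_{-j}\sim\mathrm{Gamma}(A-\alpha,1)$. Since $A\ge4$ and $\alpha\le1$,

$$\mathbb E S_{-j}^{-1}\le\frac2A,\qquad \mathbb E S_{-j}^{-2}\le\frac8{A^2},\qquad \mathbb E\min\{S,A\}\ge A-\frac{\sqrt A}2\ge\frac{3A}4 . \tag{5}$$

Finally, $\operatorname{Cov}(w)=(I/k-\mathbf 1\mathbf 1^\top/k^2)/(A+1)$. With (3), this gives $\mathbb E\|\nabla f_w(\theta_0)\|^2\le1/(A+1)$, so $\mathbb E\,\mathcal E_w(\theta_0)\le\varepsilon_0/2$. In Example 2, every fixed model has expected excess risk at least $\frac14\operatorname{tr}\operatorname{Cov}(w)\ge\varepsilon_0/7$.

### A.2 Proof of Theorem 1(a)

**(A) Variance of the digits.** Let $v_l:=\mathbb E\operatorname{Var}(\gamma_1\mid\mathcal P_l)$ and $V:=k\sum_{l\ge0}v_l$. We claim that, for an absolute constant $C_1\ge1$,

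$$V\le C_1\tau^2s=C_1A^2\varepsilon s. \tag{6}$$

We bound the variance in each cell by the mean squared distance to its left endpoint.

If $\tau<1$, put $h_l:=\tau2^{-l}$. Lemma 7(ii) gives

$$v_l\le\mathbb E\min\{\gamma_1^2,h_l^2\}\le Ch_l^2\,p(h_l)\le C4^{-l}(1+2l)\tau^2p .$$

If $\tau\ge1$, then $v_0=\alpha$. For $l\ge1$, the partition $\mathcal P_l$ cuts $[m,m+1)$ with mesh $2^{m+1-l}$ for $m<l$, and it has the tail cell $[l,\infty)$. Lemma 7(i) and (ii) give

$$v_l\le C\alpha\, l\,4^{-l}+2\alpha\sum_{m=1}^{l-1}e^{-m}4^{m+1-l}+4\alpha e^{-l}.$$

Thus $\sum_lv_l\le C\alpha\le C\tau^2p$. This proves (6) in both cases.

**(B) Cost of smoothing.** The pairs $(\gamma_j,\gamma_j')$ are independent across $j$, and each is exchangeable. Since $\Pr(N_j=l)\le t$, we have $\mathbb E(\gamma_j-\gamma_j')^2\le2tV/k$. By Jensen's inequality, and because $\gamma$ and $\gamma'$ have the same law,

$$\mathbb E\big[f_\gamma(\bar\theta(\gamma))-f_\gamma(\theta(\gamma))\big]\le\mathbb E\big[f_\gamma(\theta(\gamma'))-f_{\gamma'}(\theta(\gamma'))\big]=\sum_j\mathbb E\big[(\gamma_j-\gamma_j')F_j(\theta(\gamma'))\big].$$

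Fix $j$, and let $\gamma''$ be $\gamma'$ with entry $j$ replaced by $\gamma_j$. Swapping $\gamma_j$ and $\gamma_j'$ shows that the $j$-th term equals

$$\tfrac12\,\mathbb E\big[(\gamma_j-\gamma_j')\big(F_j(\theta(\gamma'))-F_j(\theta(\gamma''))\big)\big].$$

By (4), (5) and independence, this is at most $\frac12\cdot\frac{2tV}k\cdot\frac2A$. Summing over $j$,

$$\mathbb E\big[S\,\mathcal E_w(\bar\theta(\gamma))\big]\le\frac{2tV}A . \tag{7}$$

**(C) Cost of truncation.** Let $\gamma^{j,l}$ be obtained from $\gamma$ by resampling entry $j$ within its cell of $\mathcal P_l$. Orthogonality, (4) and (5) give

$$\sum_{J:\,J_j>l}\mathbb E\|\theta_J\|^2=\tfrac12\,\mathbb E\|\theta(\gamma)-\theta(\gamma^{j,l})\|^2\le\frac{8v_l}{A^2}.$$

Summing over $j$ and $l\ge0$ yields $\sum_J|J|\,\mathbb E\|\theta_J\|^2\le8V/A^2$. Therefore

$$\mathbb E\|\bar\theta-\tilde\theta\|^2=\sum_{|J|>D}e^{-2t|J|}\,\mathbb E\|\theta_J\|^2\le\frac{e^{-2tD}}D\cdot\frac{8V}{A^2}. \tag{8}$$

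We choose $t:=1/(48C_1s)$ and $D:=\log(e\kappa)/t$. Then $D\ge s$ and $\kappa e^{-2tD}/D\le t$.

**(D) Likely cells.** If $\tau\ge1$, we retain the only cell of $\mathcal P_0^k$.

Suppose $\tau<1$, so that $s\ge A\log2$. Index the cells by $Q_j:=\lfloor\gamma_j/\tau\rfloor$, and put $u:=\log(2/\varepsilon)=\log(2A^2/\tau^2)$. We retain a cell if $Q$ has at most $N:=C_2s$ nonzero entries and $\sum_jQ_j\le M:=2(A+u)/\tau$. Here $C_2\ge1$ is a large absolute constant.

The second condition fails with probability at most

$$\Pr(S>2(A+u))\le e^{-A-u}\,\mathbb Ee^{S/2}=2^Ae^{-A-u}\le\varepsilon/2 .$$

The first cannot fail if $s=k$. Otherwise, $s=A\log(1+\tau^{-2})\ge cu$. By Lemma 7(ii), the number of nonzero entries is binomial with mean at most $Cs$. It exceeds $N$ with probability at most $e^{Cs-N}\le\varepsilon/2$. Hence the discarded cells have probability at most $\varepsilon$.

A retained $Q$ is determined by its support and its set of positive partial sums. Also $u\le CA/\tau$, so $M\le Cs/\tau^2$. By Lemma 8 and (2), the number of retained cells is at most

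$$\big(e(1+k/N)\big)^N\big(e(1+M/N)\big)^N\le e^{CH}.$$

**(E) Combining the bounds.** Let $\mathcal S$ be the finite set of values of $\tilde\theta$ on retained cells, together with $\theta_0$ if $\tau<1$. Let $\mathcal V:=\operatorname{span}\mathcal S$ and $\beta(w):=\min_{\theta\in\mathcal S}\mathcal E_w(\theta)$.

Smoothness implies $\|\nabla f_w\|^2\le2\kappa\,\mathcal E_w$, and hence $\mathcal E_w(\tilde\theta)\le2\mathcal E_w(\bar\theta)+\kappa\|\tilde\theta-\bar\theta\|^2$. Using (3) on discarded cells,

$$\min\{S,A\}\,\beta(w)\le2S\,\mathcal E_w(\bar\theta)+A\kappa\|\tilde\theta-\bar\theta\|^2+\tfrac A2\,\mathbf 1[\text{discarded}].$$

We take expectations, using the independence of $S$ and $w$ and the bounds (5)–(8):

$$\frac{3A}4\,\mathbb E\beta(w)\le\frac{12tV}A+\frac{A\varepsilon}2\le\frac{3A}4\,\varepsilon . \tag{9}$$

On one cell of $\mathcal P_0$, the space $\mathcal H_l$ has dimension at most $2^l$. Thus the values of $\tilde\theta$ on one product cell span a space of dimension at most

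$$\sum_{|J|\le D}2^{|J|}\le\big(2e(1+k/D)\big)^D\le e^{CH\log2\kappa},$$

by Lemma 8, $k/D\le1/p$ and (2). Multiplying by the number of retained cells bounds $\dim\mathcal V$. The extra vector $\theta_0$ is absorbed in the constant, since $H\ge c$ when $\tau<1$. Finally, $\Delta_r=0$ for $r\ge\min\{n,d\}$. ∎

### A.3 Proof of Theorem 1(b) and Remark 3

For a positive semidefinite operator $\Sigma$, let $\mathsf M_r(\Sigma)$ be the sum of its $r$ largest eigenvalues. We may assume that $\min\{n,d,e^{cH}\}$ exceeds a large constant, since $r^\star\ge1$ gives the claim otherwise. Set

$$\sigma:=32\sqrt\varepsilon,\qquad h:=A\sigma=32\tau,\qquad k':=\lfloor k/2\rfloor,\qquad d':=\lfloor d/4\rfloor .$$

By concavity of the logarithm, $p(h)\ge p/1024$.

**(A) The instance.** Let $\lambda(y):=(3y+\sigma\sin(y/\sigma))/4$, and choose $G$ with $G'=\lambda^{-1}$. Since $\lambda'\in[\frac12,1]$, we have $G''\in[1,2]$.

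The loss is $G(\langle\theta,x\rangle)-y\langle\theta,x\rangle$. Source $j$ draws $q$ uniformly from $\{1,\dots,d\}$ and returns $x=\sqrt d\,e_q$ with a label $y_{qj}$. Thus

$$F_j(\theta)=\frac1d\sum_q\Big[G(\sqrt d\,\theta_q)-y_{qj}\sqrt d\,\theta_q\Big],\qquad \theta^\star(w)_q=\frac1{\sqrt d}\,\lambda\Big(\sum_jw_jy_{qj}\Big).$$

Index $4d'$ of the coordinates by $(b,l)$ with $1\le b\le d'$ and $l\in\{0,1,2,3\}$. In part (C) we will choose $a_1,\dots,a_{d'}\in[-\frac12,\frac12]^{k'}$, padded with zeros to length $k$. Put $y_{(b,l),j}:=a_{bj}+l\pi\sigma/2$, and give the other coordinates label $0$. The Hessians lie between $I$ and $2I$, and $|y_{qj}-y_{qj'}|\le1$. Hence Assumptions 1 and 2 hold.

Define the contraction $Z:\mathbb R^d\to\mathbb C^{d'}$ by $(Z\theta)_b:=\frac12\sum_l\mathrm i^{-l}\theta_{(b,l)}$. We have $\sum_l\mathrm i^{-l}=0$ and $\sum_l\mathrm i^{-l}\sin(\varphi+l\pi/2)=2e^{\mathrm i\varphi}/\mathrm i$. Therefore, for a fixed vector $z_0$,

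$$Z\theta^\star(w)=z_0+\frac{\sigma\sqrt{d'}}{4\mathrm i\sqrt d}\,\psi(w),\qquad \psi(w)_b:=\frac{e^{\mathrm i\langle a_b,w\rangle/\sigma}}{\sqrt{d'}},\qquad\|\psi(w)\|=1 .$$

If $\operatorname{rank}(\mathbf\Theta)\le r$, the vectors $Z\theta_i-z_0$ lie in a complex subspace of dimension at most $r+1$. Since $\mathcal E_w(\theta)\ge\frac12\|\theta-\theta^\star(w)\|^2$ and $d'\ge d/8$,

$$\Delta_r\ge4\varepsilon\Big(1-\mathbb E\,\mathsf M_{r+1}\Big(\frac1n\sum_i\psi(w^i)\psi(w^i)^*\Big)\Big). \tag{10}$$

**(B) A spectral bound.** For $a$ uniform on $[-\frac12,\frac12]$, let $\chi_a(x):=e^{\mathrm iax/h}\in L^2(\nu)$ and $\varrho:=\mathbb E\,\chi_a\chi_a^*$. This operator has trace one. For $a$ uniform on $[-\frac12,\frac12]^{k'}$, the function $\chi_a(z):=e^{\mathrm i\langle a,z\rangle/h}$ in $L^2(\nu^{k'})$ has second-moment operator $\Sigma:=\varrho^{\otimes k'}$. We claim that, for every $R$,

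$$\mathsf M_R(\Sigma)\le2e^{-cs}+2Re^{-cH}. \tag{11}$$

*First estimate.* Let $1-p'$ be the largest eigenvalue of $\varrho$. With $\operatorname{sinc}x=\sin(x)/x$, we have $\operatorname{tr}\varrho^2=\mathbb E\operatorname{sinc}^2((\gamma_1-\gamma_2)/2h)$. Since $1-\operatorname{sinc}^2x\ge c\min\{1,x^2\}$, Lemma 7(iv) gives

$$p'\ge\tfrac12(1-\operatorname{tr}\varrho^2)\ge c\,p(h)\ge cp .$$

View the eigenvalues of $\varrho$ as a distribution on letters, with the largest assigned to the letter $0$. The eigenvalues of $\Sigma$ are then the probabilities of strings of $k'$ independent letters. By the Chernoff bound, strings with fewer than $k'p'/2$ nonzero letters have total probability at most $e^{-k'p'/8}$. Every other string has probability at most $\min\{p',\frac12\}^{k'p'/2}$. Since $x\log(e/x)$ increases on $(0,1]$,

$$\mathsf M_R(\Sigma)\le e^{-cs}+R\,e^{-cs\log(e/p)}. \tag{12}$$

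*Second estimate.* Suppose $\tau\le\tau_0$, a small absolute constant. Let $\Pi$ be multiplication by $\mathbf 1[x\ge\sqrt h]$, and put $p'':=\Pr(\gamma_1\ge\sqrt h)$. Lemma 7(iii) gives $p''\ge cp$ and $p''\ge c\alpha$.

Let $\varphi_\alpha$ be the density of $\nu$. For a unit vector $f\in L^2(\nu)$ supported on $[\sqrt h,\infty)$, Plancherel's identity and Lemma 7(i) give

$$\langle f,\varrho f\rangle\le\int_{\mathbb R}\Big|\int\bar f(x)\varphi_\alpha(x)e^{\mathrm iax/h}\,dx\Big|^2da=2\pi h\int|f|^2\varphi_\alpha^2\le2\pi h\,\varphi_\alpha(\sqrt h)\le13\alpha\sqrt h .$$

Let $N:=\lceil k'p''/2\rceil$. Let $P$ be multiplication by the indicator that at least $N$ coordinates are at least $\sqrt h$. Since $|\chi_a|=1$, the Chernoff bound gives $\|(I-P)\chi_a\|^2\le e^{-cs}$.

Moreover, $P\preceq\sum_{|T|=N}\Pi_T$, where $\Pi_T$ applies $\Pi$ to the coordinates in $T$. Hence

$$\|P\Sigma P\|=\|\Sigma^{1/2}P\Sigma^{1/2}\|\le\binom{k'}N(13\alpha\sqrt h)^N\le\Big(\frac{26e\alpha\sqrt h}{p''}\Big)^N\le\tau^{N/4}.$$

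For any orthogonal projector $Q$, we have $\|Q\chi_a\|^2\le2\|(I-P)\chi_a\|^2+2\|QP\chi_a\|^2$. Thus

$$\mathsf M_R(\Sigma)\le2e^{-cs}+2R\,e^{-cs\log(1/\tau)}. \tag{13}$$

By (2), the bound (12) implies (11) when $\tau>\tau_0$. When $\tau\le\tau_0$, the better of (12) and (13) implies it.

**(C) Finite dimension and finitely many clients.** Put $\delta:=1/200$. Since $s\ge C$, the bound (11) gives $\mathsf M_R(\Sigma)\le\delta$ for $R:=\lceil e^{cH}\rceil$, after decreasing $c$. Let $R_1:=\lfloor\delta^2\min\{d',R\}/8\rfloor$. By Lemma 10, there are $a_1,\dots,a_{d'}$ with

$$\mathsf M_{R_1}\Big(\frac1{d'}\sum_b\chi_{a_b}\chi_{a_b}^*\Big)\le3\delta .$$

This operator has the same nonzero eigenvalues as the second-moment matrix of the vector $(\chi_{a_b}(z)/\sqrt{d'})_b$ under $z\sim\nu^{k'}$. At $z=(Aw_1,\dots,Aw_{k'})$, that vector equals $\psi(w)$. Lemma 9 therefore gives $\mathsf M_{R_1}(\mathbb E\,\psi(w)\psi(w)^*)\le9\delta$.

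Applying Lemma 10 again, the expectation in (10) is at most

$$18\delta+2\sqrt{(r+1)(1/n+1/R_1)} .$$

This is at most $1/4$ whenever $1\le r\le c\min\{n,d,e^{cH}\}$. For such $r$, we obtain $\Delta_r\ge3\varepsilon$. ∎

**(D) Logistic regression.** Let $Y:=\max|y_{qj}|$. For $T>Y$, define

$$\omega(o):=(G''(o)-1)\,\mathbf 1[|o|\le T]\in[0,1],\qquad \Omega:=\int\omega=2(G'(T)-T).$$

The function $\omega$ is even, and $\Omega\ge2(T-\sigma)/3$. Fix $T$ so large that $\Omega\ge2Y$.

For $\xi\ge\Omega$, source $j$ returns a zero feature vector with probability $1-\Omega/\xi$. Otherwise, it draws $q$ uniformly and $o$ with density $\omega/\Omega$. It then returns features $\xi\sqrt d\,e_q$, offset $-\xi o$, and a Bernoulli label with mean $\frac12+y_{qj}/\Omega$.

Up to a constant, the logistic risk plus $\frac12\|\theta\|^2$ is the average over $q$ of

$$\frac{x^2}2+\int\frac{\omega(o)}\xi\log\big(1+e^{\xi(x-o)}\big)\,do-\Big(\frac\Omega2+y_{qj}\Big)x,\qquad x=\sqrt d\,\theta_q .$$

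The second derivative lies in $[1,2]$, and the gradient dissimilarity is unchanged. As $\xi\to\infty$, the first derivative tends to $G'(x)-y_{qj}$ uniformly on $[-T,T]$. This interval contains all the original optimal scores, so the minimizers converge to $\theta^\star(w)$ uniformly in $w$. The bound $3\varepsilon$ used only squared distances to these minimizers. Hence $\Delta_r>\varepsilon$ for large $\xi$. ∎

### A.4 Proofs for Section 5

**Proof of Proposition 4.** Here $\mathcal E_w(\theta)=\frac14\|\sqrt2\theta-w\|^2$. By Lemma 7(iv), $\mathbb Ee^{-(\gamma_1-x)^2}\le1-c_1\alpha$ for every real $x$ and an absolute $c_1>0$. Lemma 9 and $k'\ge k/3$ give, for each fixed $\theta$,

$$\mathbb E\,e^{-4A^2\mathcal E_w(\theta)}\le3e^{-c_1A/3},\qquad\text{so}\qquad\Pr\Big(\mathcal E_w(\theta)\le\frac{c_1}{24A}\Big)\le3e^{-c_1A/6}.$$

If $|\mathcal K|\le e^{c_1A/6}/6$, then with probability at least $\frac12$ every model in $\mathcal K$ has excess risk above $c_1/(24A)$. ∎

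**Proof of Proposition 5.** (a) Draw $m$ independent source indices from $w$, and let $\hat w$ be their empirical distribution. Replacing one index changes the gradient by at most $1/m$. It therefore moves $\theta^\star(\hat w)$ by at most $1/m$. By (3) and convexity, it changes each $F_j(\theta^\star(\hat w))$ by at most $1/m$. Swapping one index with a fresh one gives

$$\mathbb Ef_w(\theta^\star(\hat w))\le\mathbb Ef_{\hat w}(\theta^\star(\hat w))+1/m\le\min f_w+1/m .$$

So some $\hat w$ is good enough, and Lemma 8 counts the possible $\hat w$.

(b) A random $m$-subset of the sources meets a given one in at least $m/2$ elements with probability at most $2^m(m/k)^{m/2}$. Greedy selection thus gives $n\ge(k/4m)^{m/2}$ subsets with pairwise intersections below $m/2$. Let $w^i$ be uniform on the $i$-th subset and $u_i:=w^i/\sqrt2$. Then $\|u_i-u_{i'}\|^2\ge1/(2m)$ for $i\ne i'$.

We use the interpolation theorem of Taylor et al. (2017, Theorem 4). It states that a $1$-strongly convex, $2$-smooth $\Phi$ with values $\Phi_i$ and gradients $g_i$ at finitely many points $x_i$ exists if and only if, for all $i,i'$,

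$$\Phi_i-\Phi_{i'}-\langle g_{i'},x_i-x_{i'}\rangle\ge\tfrac12\|g_i-g_{i'}\|^2+\|x_i-x_{i'}\|^2-\langle g_i-g_{i'},x_i-x_{i'}\rangle .$$

Take $x_i:=(\frac34u_i,\ e_i/(8\sqrt m))\in\mathbb R^{k+n}$, $g_i:=(u_i,0)$ and $\Phi_i:=\frac38\|u_i\|^2$. For $i\ne i'$, the condition reads

$$\tfrac38\|u_i-u_{i'}\|^2\ge\tfrac5{16}\|u_i-u_{i'}\|^2+\tfrac1{32m},$$

which holds.

The sources $F_j(\theta):=\Phi(\theta)-\langle e_j,\theta\rangle/\sqrt2$ are admissible, and $\theta^\star(w^i)=x_i$. The last $n$ rows of $[x_1,\dots,x_n]$ form $I/(8\sqrt m)$. A matrix of rank at most $n/2$ therefore has average squared error at least $1/(128m)$. Strong convexity gives the claim. ∎

**Proof of Proposition 6.** The end-to-end model is a fixed linear function of $v^{\otimes B}$. It lies in a space of dimension at most $r^B$, which gives the lower bound.

For the upper bound, $g\le A$ means $\tau\ge1$, and $D\le D_0$ in Appendix A.2. A function in $\mathcal H_l$ depends on the first $l$ binary digits, so it is a polynomial of degree at most $l$ in them. Hence $\tilde\theta$ is a polynomial of degree at most $D_0$ in $kD_0$ digits.

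Let $v$ list all monomials of degree at most $\lceil D_0/B\rceil$ in these digits, including the constant. Then $\tilde\theta=Mv^{\otimes B}$ for a fixed matrix $M$. This is realized by $W_1(v)=v$ and $W_b(v)=v\otimes I$, with $M$ absorbed into the last layer. Inequality (9) was proved for the values of $\tilde\theta$ themselves, so these models attain the target. The final statement follows from Corollary 2. ∎

### A.5 Useful Inequalities

**Lemma 7.** *Let $0<\alpha\le1$, and let $X\sim\nu$ have density $\varphi_\alpha$.*

*(i) $\varphi_\alpha$ is nonincreasing, and $\alpha x^{\alpha-1}e^{-x}\le\varphi_\alpha(x)\le2\alpha x^{\alpha-1}e^{-x}$.*

*(ii) $\mathbb E\min\{1,X^2/h^2\}\le Cp(h)$ for $0<h\le1$.*

*(iii) $\Pr(X\ge x)\ge c\min\{1,\alpha\log(3/x)\}$ for $0<x\le2$.*

*(iv) $\mathbb E\min\{1,(X-x_0)^2/h^2\}\ge c\,p(h)$ for all real $x_0$ and $h>0$.*

**Proof.** Part (i) follows from $\frac12\le\Gamma(1+\alpha)\le1$.

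For (ii), integrating over $[0,h]$, $[h,1]$ and $[1,\infty)$ gives the bound $2\alpha(1+\log(1/h))$. The expectation is also at most one.

For (iii), $\Pr(X\ge x)\ge e^{-3}\int_x^3\alpha y^{\alpha-1}dy\ge e^{-3}(1-(x/3)^\alpha)$.

For (iv), let $u:=\min\{h,1\}$. Monotonicity of the density gives $\Pr(|X-x_0|\ge u)\ge\Pr(X\ge2u)$. Multiply by $u^2/h^2$ and apply (iii). ∎

**Lemma 8.** *For an integer $a\ge1$ and a real $D>0$, at most $(e(1+a/D))^D$ vectors $J\in\mathbb N_0^a$ satisfy $|J|\le D$. The same bound holds for subsets of $\{1,\dots,a\}$ of size at most $D$.*

**Proof.** The count is at most $x^{-D}(1-x)^{-a}$ for $0<x<1$. Take $x=D/(a+D)$. ∎

**Lemma 9.** *Under Assumption 3, the law of $(Aw_1,\dots,Aw_{k'})$ with $k'=\lfloor k/2\rfloor$ has density at most $3$ with respect to $\nu^{k'}$.*

**Proof.** This is the law of $(\gamma_1,\dots,\gamma_{k'})$ given $S=A$. Its density at $z$ is $\varphi_{A'}(A-\sum_jz_j)/\varphi_A(A)$, where $\varphi_a$ is the $\mathrm{Gamma}(a,1)$ density and $A':=\alpha(k-k')\ge A/2$. Stirling's bounds give

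$$\max\varphi_{A'}\le(2\pi(A'-1))^{-1/2},\qquad\varphi_A(A)\ge e^{-1/(12A)}(2\pi A)^{-1/2}.$$

Since $A\ge4$, the ratio is at most $2e^{1/48}<3$. ∎

**Lemma 10.** *Let $\psi_1,\dots,\psi_N$ be independent copies of a random unit vector in a separable Hilbert space, with second-moment operator $\Sigma$. For positive integers $r$ and $R$,*

$$\mathbb E\,\mathsf M_r\Big(\frac1N\sum_i\psi_i\psi_i^*\Big)\le2\,\mathsf M_R(\Sigma)+2\sqrt{r\,(1/N+1/R)} .$$

**Proof.** Let $P$ project onto the top $R$ eigenvectors of $\Sigma$. Put $\psi_i^\perp:=(I-P)\psi_i$ and $\hat\Sigma^\perp:=\frac1N\sum_i\psi_i^\perp\psi_i^{\perp*}$. The mean of $\hat\Sigma^\perp$ has trace at most $1$ and norm at most $1/R$. Expanding the square therefore gives $\mathbb E\|\hat\Sigma^\perp\|_F^2\le1/N+1/R$. For every orthogonal projector $Q$ of rank at most $r$,

$$\frac1N\sum_i\|Q\psi_i\|^2\le\frac2N\sum_i\|P\psi_i\|^2+2\sqrt r\,\|\hat\Sigma^\perp\|_F .$$

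Maximize over $Q$ and take expectations. ∎
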